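\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Short Proofs for Lossy Sparse Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a server that must estimate, within $\ell_1$ distortion $D$, the
average of $n$ vectors in $\{0,\ldots,q\}^d$, each $k$-sparse and each held by
a different client. Fan, Ye, and Yeung introduced a covering scheme for this
problem and determined the exact size of its codebook. We give a short proof of
their theorem. It replaces their case-by-case construction of preimages with
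one observation: the weights that can be discarded from behind a given vector
form an interval of integers.

We also give short proofs of their guarantee for covering followed by
sketching, with one misprint corrected, and of their $f$-divergence converse,
with its third-derivative hypothesis removed. Finally, a pairing argument shows
that the covering scheme is optimal to first order in $\log d$ for every $q$.
\end{abstract}

\section{Introduction}

Clients in a distributed learning system often hold long vectors with few
non-zero entries, and the server needs only an approximation of their average.
The basic question is how many bits this tolerance for error can save.

Fan, Ye, and Yeung \cite{FYY} studied the question under $\ell_1$ distortion.
In their covering scheme, a client erases its smallest entries for as long as
the distortion budget allows. Their central theorem \cite[Theorem~1]{FYY} is an
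exact formula for the number of vectors that this rule can output. From it they
derive the cost of the scheme and the sparsity of its outputs. They then combine
the scheme with Count Sketch \cite{CCF} and Count-Min Sketch \cite{CM}, and
compare it with a converse based on $f$-divergence. More recently, Ye and Fan
\cite{YF} found the first-order cost for binary vectors when messages have
variable length and the cost is their expected length.

The only proof of the exact formula that we know is the original one. It
establishes four properties of the encoder, derives necessary conditions on a
codeword, and proves them sufficient by building and checking a preimage in each
of three ranges of $D$. In this paper, we obtain necessity and sufficiency
together, without cases. We also shorten the proofs of the sketching theorem and
of the converse \cite[Theorems~2 and~3]{FYY}. All arguments are self-contained,
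and no result of \cite{FYY} is assumed.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:background} credits
the ideas we borrow, and Section~\ref{sec:main} summarizes the results. The
schemes are analyzed in Section~\ref{sec:ach} and the lower bounds are proved in
Section~\ref{sec:conv}. Section~\ref{sec:end} concludes.

We write $[d]=\{1,\ldots,d\}$, $[0:q]=\{0,\ldots,q\}$, and $(x)^+=\max(x,0)$. A
vector $x$ has entries $x(j)$, support $\supp(x)$ of size $\|x\|_0$, and
\emph{weight} $\|x\|_1$. The indicator vector of a set $S$ is $\mathbf 1_S$.
Logarithms are binary, and $0^0=1$.

\section{Problem Formulation}
\label{sec:model}

We use the model of \cite{FYY}. Client $i\in[n]$ holds a vector $X_i$ in
\[
\mc X_{d,k,q}=\{x\in[0:q]^d:\|x\|_0\le k\}.
\]
The server wants $U=\frac1n\sum_iX_i$, whose set of possible values is $\mc U$.
In place of the assumption $d\gg nk$ of \cite{FYY}, we assume only $d\ge2k$.

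A scheme $\pi=(\mc E,\mc D)$ consists of an encoder $\mc E$, common to all
clients and taking values in a finite alphabet $\mc Y$, and a decoder that
outputs $\hat U=\mc D(\mc E(X_1),\ldots,\mc E(X_n))\in\mathbb R^d$. Both
functions may depend on shared randomness, such as hash functions, which is
independent of the inputs. The cost is $C(\pi)=n\lceil\log|\mc Y|\rceil$. For
$D\ge0$ and $0\le\delta<1$, the scheme is \emph{$(D,\delta)$-accurate} if, for
all inputs,
\begin{equation}
\label{eq:acc}
\Pr(\|U-\hat U\|_1\le D)\ge1-\delta .
\end{equation}
The least cost of such a scheme is $C(D,\delta)$. We denote the effective
sparsity by
\[
\kappa=(\lceil k-D/q\rceil)^+ .
\]

\section{Preliminaries and Background}
\label{sec:background}

\noindent\textbf{Covering and Sketching:}
The covering encoder and the classification of its outputs by three parameters
are due to \cite{FYY}. So is the direct count of each class, which we repeat for
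completeness. Our contribution to their formula is the way of deciding which
classes occur. We use the sketches with the threshold step that \cite{FYY} adapts
from \cite{COCB}. Analyzing a sketch by asking whether a coordinate collides
with a large entry goes back to \cite{CCF}, and \cite{YF} analyzes Count-Min
Sketch on binary inputs in this way.

\medskip
\noindent\textbf{Converse Methods:}
The converse in \cite{FYY} uses a maximum principle for $f$-entropy, data
processing, and monotonicity of a divergence between Bernoulli distributions;
see \cite{CGZ,GMS} for this family of arguments. We use two more elementary
facts and prove both. One is the sphere-covering bound, a special case of
\cite[Theorem~8]{KV}, which \cite{FYY} reaches as a limit of its converse. The
other is that a convex function lies below its chords. In expectation form this
is the Edmundson--Madansky inequality, and Binette \cite{Bin} uses it to bound
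$f$-divergences. The principle that an accurate estimate must reveal many support
coordinates appears, for binary inputs, in \cite{YF}. We implement it by
comparing the support with the largest entries of the estimate, a standard device
in sparse recovery (see, e.g., \cite{PW}).

\section{Main Results}
\label{sec:main}

Our main result is the proof of Theorem~\ref{thm:size}, which is
\cite[Theorem~1]{FYY}. Suppose that $y\in\mc X_{d,k,q}$ has $t\ge1$ non-zero
entries, that the least of them is $u$, and that $a$ zeros follow the last
occurrence of $u$. We show that $y$ is a codeword exactly when
\[
D<u+(k-t)(u-1)+\min\{a,k-t\}.
\]
The summation limits in the formula are a rearrangement of this inequality.

For covering followed by sketching, Theorem~\ref{thm:comb} shows that sketches
of width proportional to $k-m+1$ suffice when $D\ge mq$ and $1\le m<k$. This
gives \cite[Theorem~2]{FYY}, corrected as in Remark~\ref{rem:misprint}, with no
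variance computation and no optimization over the split of the distortion.

On the converse side, Theorem~\ref{thm:f} is \cite[Theorem~3]{FYY} without the
hypothesis $f'''\le0$. Theorem~\ref{thm:tight} shows that
\[
C(D,\delta)=n\kappa\log d+O(1)\qquad(d\to\infty)
\]
when the other parameters are fixed. It contains the first-order tightness
obtained in \cite{FYY} for $q=1$. The explicit counting estimate
\cite[Theorem~4]{FYY}, which serves that purpose there, is neither needed nor
reproved here.

\section{Achievable Communication Cost}
\label{sec:ach}

\subsection{Covering Compression}

Given $x\in\mc X_{d,k,q}$, rank its entries by decreasing value, breaking ties
from left to right, and let $\check x(1)\ge\cdots\ge\check x(d)$ be the ranked
values. Let $s^*$ be the largest $r\in[d]$ with
$\check x(r)+\cdots+\check x(d)>D$, or $0$ if there is none. The encoder $\phi_D$
keeps the $s^*$ top-ranked entries of $x$ and sets the others to zero. Thus, for
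$t\ge1$,
\begin{equation}
\label{eq:stop}
s^*=t\quad\Longleftrightarrow\quad
\sum_{r>t}\check x(r)\le D<\check x(t)+\sum_{r>t}\check x(r).
\end{equation}
In particular, all kept entries are positive. Moreover
$\|x-\phi_D(x)\|_1\le D$, also when $s^*=0$, so averaging the vectors
$\phi_D(X_i)$ is $(D,0)$-accurate. The codebook is
$\mc Y(D)=\phi_D(\mc X_{d,k,q})$, a subset of $\mc X_{d,k,q}$ that contains
$\mathbf 0$.

The \emph{pivot} of a non-zero $y\in[0:q]^d$ is its lowest-ranked non-zero entry,
that is, the rightmost occurrence of its least positive value. Let
$\mc Y_{t,u,a}$ be the set of $y\in[0:q]^d$ with $t$ non-zero entries, pivot
value $u$, and $a$ zeros to the right of the pivot.

\begin{theorem}[{\cite[Theorem~1]{FYY}}]
\label{thm:size}
For every real $D\ge0$,
\begin{equation}
\label{eq:size}
|\mc Y(D)|=1+\sum_{t=1}^{\lceil k-D/q\rceil}\
\sum_{u=\lfloor\frac{D}{k-t+1}\rfloor+1}^{q}\
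\sum_{a=(1+\lfloor D-u-(u-1)(k-t)\rfloor)^+}^{d-t}|\mc Y_{t,u,a}|,
\end{equation}
where
\begin{equation}
\label{eq:class}
|\mc Y_{t,u,a}|=\sum_{i=d-a-t+1}^{d-a}
\binom{d-i}{d-i-a}(q-u)^{d-i-a}
\binom{i-1}{t-1-(d-i-a)}(q-u+1)^{t-1-(d-i-a)}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $y\in\mc Y_{t,u,a}$ with $1\le t\le k$. Call a non-negative integer vector
$z$ a \emph{tail} if it vanishes on $\supp(y)$, has at most $k-t$ non-zero
entries, and its entries are at most $u-1$ to the left of the pivot and at most
$u$ to the right. These conditions say exactly that $y+z\in\mc X_{d,k,q}$ and
that keeping the $t$ top-ranked entries of $y+z$ leaves $y$. By \eqref{eq:stop},
the preimages of $y$ are therefore the vectors $y+z$ in which $z$ is a tail and
\begin{equation}
\label{eq:window}
\|z\|_1\le D<u+\|z\|_1 .
\end{equation}

A heaviest tail fills $k-t$ of the $d-t$ zeros of $y$, preferring the $a$ zeros
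to the right of the pivot. Its weight is
\[
W=(k-t)(u-1)+\min\{a,k-t\}.
\]
Lowering a positive entry of a tail by one gives another tail, so the weights of
tails are precisely $0,1,\ldots,W$. Hence
\begin{equation}
\label{eq:crit}
y\in\mc Y(D)\quad\Longleftrightarrow\quad D<u+W .
\end{equation}
Indeed, \eqref{eq:window} implies $D<u+W$. Conversely, if $D<u+W$, then a tail
of weight $\min\{W,\lfloor D\rfloor\}$ satisfies \eqref{eq:window}, because
$u\ge1$.

By the definition of $W$, the inequality $D<u+W$ means that both
\[
u>\frac{D}{k-t+1}\qquad\text{and}\qquad a>D-u-(u-1)(k-t).
\]
With $a\ge0$, these are the lower limits in \eqref{eq:size}. The limits $u\le q$
and $a\le d-t$ always hold, and $q\ge u>D/(k-t+1)$ forces
$t\le\lceil k-D/q\rceil$, which is at most $k$. Adding the codeword $\mathbf 0$
gives \eqref{eq:size}.

For \eqref{eq:class}, let $i$ be the position of the pivot. The $d-i$ positions
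to its right hold $b=d-i-a$ non-zero entries, each in $\{u+1,\ldots,q\}$. The
$i-1$ positions to its left hold $t-1-b$ non-zero entries, each in
$\{u,\ldots,q\}$. Choose these positions and values, and sum over
$0\le b\le t-1$.
\end{proof}

\begin{example}
Let $k=q=5$ and $y=(0,0,0,0,0,3,5,0,3,0)$, so that $(t,u,a)=(3,3,1)$. A heaviest
tail has $z(1)=2$ and $z(10)=3$. Thus $W=5$, and $y$ is a codeword exactly when
$D<8$. For $D=4$, lowering $z(1)$ once gives the preimage
$(1,0,0,0,0,3,5,0,3,3)$.
\end{example}

\begin{corollary}[{\cite[Corollary~1]{FYY}}]
\label{cor:size}
Every codeword is $\kappa$-sparse, and $\log|\mc Y(D)|\le\kappa\log(dq)+1$.
\end{corollary}

\begin{proof}
The bound $t\le\kappa$ was shown above. At most $(dq)^t$ vectors have exactly $t$
non-zero entries, and $\sum_{t=0}^\kappa(dq)^t\le2(dq)^\kappa$ since $dq\ge2$.
\end{proof}

\subsection{Two Sketching Schemes}

Let $1\le s\le k$ and $y\in\mc X_{d,s,q}$. A sketch has $T$ rows of $w$ counters.
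Row $r$ uses shared functions $h_r:[d]\to[w]$ and $\sigma_r:[d]\to\{\pm1\}$, and
its $b$-th counter holds $\sum_{l:h_r(l)=b}\sigma_r(l)y(l)$. Multiplying counter
$h_r(j)$ by $\sigma_r(j)$ gives the row's estimate of $y(j)$, namely
\begin{equation}
\label{eq:row}
y(j)+\sum_{l\ne j:\ h_r(l)=h_r(j)}\sigma_r(j)\sigma_r(l)y(l).
\end{equation}
In Count Sketch (CS), all values of all the functions are independent and
uniform, and $\hat y(j)$ is the median of the $T$ row estimates. Count-Min Sketch
(CMS) instead takes $\sigma_r\equiv1$ and uses the minimum. In both, $\tilde y$ is
obtained from $\hat y$ by setting to zero the entries of magnitude at most
$q/(2s)$. This is the decoder of \cite{FYY} for sparsity $s$ and distortion $q$.

\begin{lemma}
\label{lem:sketch}
Let $0<\delta<1$ and $T=\lceil\log(d/\delta)\rceil$. Take $w=64s$ for CS and
$w=4s$ for CMS. For any $y_1,\ldots,y_n\in\mc X_{d,s,q}$, with probability at
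least $1-\delta$,
\[
\frac1n\sum_{i=1}^n\|\tilde y_i-y_i\|_1\le q .
\]
\end{lemma}

\begin{proof}
Fix $y$ and $j$. The estimate \eqref{eq:row} is exact unless $j$ collides with
another element of $\supp(y)$. This has probability at most $s/w$, independently
in each row. CMS never underestimates, so it errs only if every row has a
collision, which has probability at most $4^{-T}$. CS errs only if at least half
of the rows have one, which has probability at most $2^T64^{-T/2}=4^{-T}$.

Let $B_i$ be the number of $j$ with $\hat y_i(j)\ne y_i(j)$, and let
$B=\frac1n\sum_iB_i$. Then $\mathbb E[B]\le d\,4^{-T}\le\delta/d$. By
\eqref{eq:row}, a wrong coordinate is off by at most $sq$, and this remains true
if it is set to zero. Thresholding the correct coordinates costs at most
$s\cdot q/(2s)=q/2$ per client. The average error is therefore at most
$q/2+sqB$. By Markov's inequality, $\Pr(B>1/(2s))\le2s\delta/d\le\delta$.
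\end{proof}

\subsection{Covering Followed by Sketching}

In the schemes $\pi_{\it cCS}$ and $\pi_{\it cCMS}$, client $i$ computes
$y_i=\phi_{D_1}(X_i)$ for some $D_1\le D$ and sends its CS or CMS counters,
respectively. The server outputs $\frac1n\sum_i\tilde y_i$.

\begin{theorem}
\label{thm:comb}
Let $0<\delta<1$ and $D\in[mq,(m+1)q)$ for an integer $1\le m\le k-1$. Put
$s=k-m+1$ and $T=\lceil\log(d/\delta)\rceil$. The two schemes achieve
$(D,\delta)$-accuracy with
\begin{equation}
\label{eq:comb}
C(\pi_{\it cCS})\le64\,nsT\lceil\log(2sq+1)\rceil,\qquad
C(\pi_{\it cCMS})\le4\,nsT\lceil\log(sq+1)\rceil .
\end{equation}
In particular,
\begin{align*}
\frac{C(\pi_{\it cCS})}{nT}&\le
\begin{cases}
\lceil 200k^3/(3m^2)\rceil\,\lceil\log(2kq+1)\rceil,& m<\lceil2k/3\rceil,\\
450(k-m)\lceil\log(6(k-m)q+1)\rceil,& m\ge\lceil2k/3\rceil,
\end{cases}\\
\frac{C(\pi_{\it cCMS})}{nT}&\le
\begin{cases}
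\lceil 4k^2/m\rceil\,\lceil\log(kq+1)\rceil,& m<\lceil k/2\rceil,\\
16(k-m)\lceil\log(2(k-m)q+1)\rceil,& m\ge\lceil k/2\rceil.
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
Take $D_1=(m-1)q$. Each $y_i$ is $s$-sparse by Corollary~\ref{cor:size}. By
Lemma~\ref{lem:sketch} and the triangle inequality, the total error is at most
$D_1+q\le D$ with probability at least $1-\delta$. A client sends $wT$ integers,
which lie in $[-sq,sq]$ for CS and in $[0,sq]$ for CMS. This proves
\eqref{eq:comb}. The remaining bounds follow because $s\le\min\{k,2(k-m)\}$,
while $200k^3/(3m^2)>150k$ for $m<2k/3$ and $4k^2/m>8k$ for $m<k/2$.
\end{proof}

\begin{remark}
\label{rem:misprint}
The last four bounds are those of \cite[Theorem~2]{FYY}, which gives no finite
bound for $m=0$. The first is printed there with denominator $3m^3q$, although its
derivation yields $3m^2$. The printed form cannot hold. For $q=1$ and $D=m=k/2$,
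it would give $O(\log k\cdot\log(d/\delta))$ bits per client, contradicting
Theorem~\ref{thm:tight} below when $k$ is large and $d\to\infty$.
\end{remark}

\section{Converse using Sphere Covering}
\label{sec:conv}

Now give the inputs any joint distribution. An accurate scheme still satisfies
\eqref{eq:acc} after averaging over the inputs, and only this averaged form is
used below. Let $\hat{\mc U}\subseteq\mathbb R^d$ contain all outputs of the
decoder, and define
\[
P_{\max}(D)=\sup_{c\in\hat{\mc U}}\Pr(\|U-c\|_1\le D).
\]
Suppose that $\hat U$ takes at most $M$ values once the randomness of the scheme
is fixed. Success then requires $U$ to lie in one of at most $M$ fixed balls of
radius $D$. Since $U$ is independent of that randomness, the union bound gives
\begin{equation}
\label{eq:sphere}
1-\delta\le M\,P_{\max}(D).
\end{equation}
We may always take $M=|\mc Y|^n$.

\begin{theorem}[{cf.\ \cite[Theorem~3]{FYY}}]
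\label{thm:f}
Let $f:(0,\infty)\to\mathbb R$ be convex, with $f(0):=f(0^+)$ finite. Write
$P=P_{\max}(D)$ and let $0\le\delta\le1-P$. Every $(D,\delta)$-accurate scheme
satisfies
\begin{equation}
\label{eq:f}
\frac{f(|\mc Y|^n)-f(0)}{|\mc Y|^n}\ge
(1-P)f\Big(\frac{\delta}{1-P}\Big)+Pf\Big(\frac{1-\delta}{P}\Big)-f(0),
\end{equation}
where the first term on the right is omitted if $P=1$.
\end{theorem}

\begin{proof}
Put $M=|\mc Y|^n$. Let $Z$ equal $(1-\delta)/P$ with probability $P$ and
$\delta/(1-P)$ with probability $1-P$, so that $\mathbb E[Z]=1$. The first value
is at most $M$ by \eqref{eq:sphere}, and the second is at most $1\le M$. By
convexity on $[0,M]$,
\[
f(Z)-f(0)\le Z\cdot\frac{f(M)-f(0)}{M}.
\]
Taking expectations gives \eqref{eq:f}.
\end{proof}

\begin{remark}
The theorem in \cite{FYY} is the case $\hat{\mc U}=\mc U$, under the additional
hypotheses $f(1)=0$ and $f'''\le0$. Two conventions are implicit there. First,
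$f(0)$ is finite, as it must be for the two sides of \eqref{eq:f} to be real
numbers. Second, the decoder outputs lie in $\mc U$, over which the proof there
sums. This cannot be dropped while the centers are restricted to $\mc U$. For
$n=k=q=1$, $D=1/2$, and $U$ uniform, each ball centered in $\mc U$ has mass
$1/(d+1)$. Then \eqref{eq:f} with $f(x)=x\log x$ and $\delta=0$ would demand $d+1$
messages, yet the $d$ outputs $\frac12\mathbf 1_{\{j\}}$ suffice.
\end{remark}

The same bound \eqref{eq:sphere} shows that the covering scheme has the optimal
leading term.

\begin{theorem}
\label{thm:tight}
For $0\le D<kq$ and $0\le\delta<1$,
\[
\kappa\log\frac dk-k+\log(1-\delta)\ \le\ \frac{C(D,\delta)}{n}\ \le\
\kappa\log(dq)+2 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:size}. For the lower bound, let
$S$ be a uniform $k$-subset of $[d]$ and give every client the vector
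$q\mathbf 1_S$. Then $U=q\mathbf 1_S$. All $n$ messages coincide, so
\eqref{eq:sphere} holds with $M=|\mc Y|$ and $\hat{\mc U}=\mathbb R^d$.

Fix $c\in\mathbb R^d$, and let $H$ be the positions of its $k$ largest entries,
with ties broken arbitrarily. Pair each $j\in S\setminus H$ with a different
$l\in H\setminus S$. Since $c(l)\ge c(j)$, each pair contributes
\[
|q-c(j)|+|c(l)|\ge q-c(j)+c(l)\ge q
\]
to $\|U-c\|_1$. Hence $\|U-c\|_1\le D$ forces $|S\setminus H|\le D/q$, that is,
$|S\cap H|\ge\kappa$. The set $H$ has at most $2^k$ subsets of size $\kappa$, and
each lies in $S$ with probability
$\prod_{i=0}^{\kappa-1}\frac{k-i}{d-i}\le(k/d)^\kappa$. Thus
$1-\delta\le|\mc Y|\,2^k(k/d)^\kappa$, and we take logarithms.
\end{proof}

\begin{remark}
The choice $M=|\mc Y|$ uses the fact that all clients apply the same function. If
encoders may differ or use private randomness, assume $d\ge nk$ and split a
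uniform $nk$-subset $S$ evenly among the clients, so that $U=(q/n)\mathbf 1_S$.
The same proof, with $(nk,q/n,|\mc Y|^n)$ in place of $(k,q,|\mc Y|)$, gives
\[
n\log|\mc Y|\ge\big(nk-\lfloor nD/q\rfloor\big)\log\frac d{nk}-nk+\log(1-\delta).
\]
For $q=1$, this is the coefficient of $\log d$ in the lower bound of \cite{FYY}.
That a common encoder can cost strictly more was shown, for binary inputs and
expected length, in \cite{YF}.
\end{remark}

\section{Conclusion and Discussion}
\label{sec:end}

The codebook formula of Fan, Ye, and Yeung holds because a tail stays a tail when
one of its entries is lowered, so membership in the codebook depends only on the
heaviest tail. Their sketching bounds follow from counting collisions, and their
$f$-divergence converse follows from sphere covering and one chord inequality.

Theorem~\ref{thm:tight} determines the coefficient of $\log d$ for every alphabet.
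For fixed $\delta$, its two bounds still differ by $O(k+\kappa\log(kq))$ bits per
client. This difference matters when $k$ or $q$ grows as a power of $d$, and we do
not determine the tradeoff in that regime.

\end{document}
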